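# Maximal Hulls for Nonlinear Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear consensus schemes for distributed optimization, an agent may choose its next iterate anywhere in a shrunk convex hull or a shrunk cube hull of its neighbors' variables. We ask which other hulls could be used, and answer this for all continuous convex-valued hulls that commute with translations and dilations. Consensus is guaranteed on every graph and for every shrinking factor if and only if the hull obeys a nested system of linear maximum principles, which we call a *simplex flag*. Without a flag, disagreement can grow exponentially on a fixed undirected graph. The hulls that cannot be enlarged are exactly the simplex hulls, so the cube hull is not maximal in dimension two or more. We deduce that a rescaling-invariant family of uniformly bi-Lipschitz transformations guarantees consensus exactly when its members are simultaneously triangular. We also prove a converse to the convexity hypothesis of Moreau's theorem: every continuous, translation- and dilation-equivariant update rule that reaches consensus on all rooted switching networks has a simplex flag.

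**Keywords:** Network consensus, nonlinear transformation, cube hull, maximum principle, positive basis

## 1 Introduction

Convergence proofs for nonlinear consensus usually start from a set that the agents cannot leave. Moreau [10] requires each agent to move into the relative interior of the convex hull of the values it receives. Angeli and Bliman [1] replace the convex hull by a monotone idempotent set operator. Their examples include boxes, simplices with prescribed facet normals, and images of these under one common change of coordinates. Lorenz and Lorenz [8] treat generalized hulls and point out that the available conditions are not sharp. Meng, Shi and Johansson [9] use boxes for agents that share a compass. These conditions on the update are sufficient ones. The necessary conditions in [1, 10] concern the connectivity of the network.

Kao and Subramanian [7] bring this freedom to distributed optimization. Their agents average after element-wise transformations that vary with the agent and with time, which lets them reach any point of a shrunk cube hull. They remark that no set larger than the cube hull could be considered, since a mean should lie between the minimum and the maximum. They leave open which transformations that mix coordinates preserve convergence.

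This raises the following questions. If we require only that the agents come to agree, how large can the hull of choices be? Must a successful scheme obey any maximum principle at all?

We make three contributions.

1. We characterize the hulls that guarantee consensus (Theorem 6) and find the maximal ones (Theorem 7). The remark in [7] becomes correct under two further requirements: symmetry under $x\mapsto -x$, and a bound on excursions that is independent of the graph.
2. We show that element-wise transformations can be generalized to triangular ones and, among rescaling-invariant families, no further (Theorem 9).
3. We prove that the same geometric condition is necessary for deterministic rules, with no convexity or monotonicity assumed (Theorem 11). In particular, a continuous coordinate-free rule that agrees on all rooted networks must stay in the convex hull. For such rules, the convex validity imposed in work on asymptotic agreement [2, 3] follows from agreement alone.

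Sufficiency for boxes and simplices goes back to [1], and our extension to flags uses a standard cascade argument. The main new step is necessity. We show that the agents can pass any barrier other than a linear maximum principle, using only $d$ extra agents as memory in dimension $d$. We know of no earlier necessary condition on the update in this generality.

Section 2 gives the models. Sections 3, 4 and 5 treat hulls, transformations and rules, respectively. Section 6 gives a consequence for the NEXT algorithm, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Models and Assumptions

Throughout, $T\subset\mathbb R^d$ is finite and nonempty, $co(T)$ is its convex hull, and the cube hull $cb(T)$ is the smallest axis-parallel box containing it. For compact $C$, put
$$h_C(u)=\max_{x\in C}u\cdot x,\qquad w_C(u)=h_C(u)+h_C(-u).$$
A tuple is identified with its set of entries when convenient. For compact convex $C$, let $m_C$ be its centroid within its affine hull. As in [7], we write $\delta\circ C=(1-\delta)m_C+\delta C$. We use the classical Minkowski–Radon inequality, which is applied to consensus in [3]:
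$$u\cdot m_C\le h_C(u)-\frac{w_C(u)}{d+1}.\tag{1}$$

### 2.1 Networks

A network is a sequence of directed graphs on $n$ agents. Let $Nb_t(i)$ consist of $i$ and its in-neighbors at time $t$. The ensemble is $X[t]=(x_1[t],\dots,x_n[t])$.

**Definition 1.** A network is *rooted* with window $B$ if for every $t$ there is an agent $r$ such that every agent $i$ ends a path $r=i_0,\dots,i_B=i$ with $i_j\in Nb_{t+j}(i_{j+1})$.

Up to the value of $B$, this is the connectivity condition of [10]. A fixed connected undirected graph, called simply a *graph* below, is rooted. A trajectory *reaches consensus* if $\operatorname{diam}X[t]\to0$.

### 2.2 Hulls, Transformations and Rules

A *scheme* assigns to each $T$ a nonempty set $S(T)\subset\mathbb R^d$ and is *equivariant*:
$$S(aT+b)=aS(T)+b\qquad(a>0,\ b\in\mathbb R^d).$$
Its trajectories are all sequences with $x_i[t+1]\in S(\{x_j[t]:j\in Nb_t(i)\})$. We consider three models.

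**Assumption H** (hulls).
**(H1)** $H$ is a scheme, and $H(T)$ is compact, convex and contains $T$.
**(H2)** For each $k$, the set $H(\{x_1,\dots,x_k\})$ depends continuously on $(x_1,\dots,x_k)$ in the Hausdorff metric.

The agents use the shrunk hull $\delta\circ H(T)$, where $\delta\in[0,1)$.

**Assumption T** (transformations).
**(T1)** $\Phi$ is a family of bijections of $\mathbb R^d$ that contains the identity.
**(T2)** Every $\varphi\in\Phi$ is $L_+$-Lipschitz and has an $L_-$-Lipschitz inverse.
**(T3)** If $\varphi\in\Phi$, $a\ne0$ and $b\in\mathbb R^d$, then $x\mapsto\varphi(ax+b)/a$ belongs to $\Phi$.

The element-wise transformations of [7], taken on $\mathbb R^d$ with fixed constants $L_\pm\ge1$, form such a family. Each agent may choose $\varphi$ anew at each step, so the scheme is
$$S^\Phi_\delta(T)=\bigcup_{\varphi\in\Phi}\varphi^{-1}\big(\delta\circ co(\varphi(T))\big).$$

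**Assumption R** (rules).
**(R1)** For each $k\ge1$, the map $g_k:(\mathbb R^d)^k\to\mathbb R^d$ is continuous.
**(R2)** $g_k(ax_1+b,\dots,ax_k+b)=a\,g_k(x_1,\dots,x_k)+b$ for $a>0$ and $b\in\mathbb R^d$.

An agent applies $g$ to its own value followed by its in-neighbors' values in order of index. Note that $g_1(x)=x$. To describe the geometry of $g$, we associate with it the scheme
$$S^g(T)=co(T)\cup\{g_k(x_1,\dots,x_k):k\ge1,\ x_j\in T\}.$$

### 2.3 Definitions Regarding Maximum Principles

**Definition 2.** A *circuit* is a nonempty finite set of nonzero vectors with sum zero whose proper subsets are linearly independent. A *positive basis* [4] is a minimal set whose nonnegative combinations fill $\mathbb R^d$. For a positive basis $P$, put
$$H_P(T)=\{x:u\cdot x\le h_T(u)\text{ for all }u\in P\}.$$
If $P$ is a circuit spanning $\mathbb R^d$, we call $H_P$ a *simplex hull*.

Each $H_P$ satisfies Assumption H, because a nonempty polyhedron with fixed normals depends continuously on its right-hand side (Hoffman's error bound). The cube hull corresponds to $P=\{\pm e_1,\dots,\pm e_d\}$.

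**Definition 3.** A *simplex flag* for a scheme $S$ consists of an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_\ell$ and circuits $P_s$ spanning $E_s$ such that, with $V_s=E_s\oplus\dots\oplus E_\ell$,
$$u\cdot p\le h_T(u)\qquad\text{whenever }u\in P_s,\ T\subset V_s,\ p\in S(T).\tag{2}$$

Thus the first block of coordinates always stays in a simplex hull. A later block must do so only when the inputs agree in all earlier blocks.

Call a subspace $V$ *invariant* if $S(T)\subset V$ whenever $T\subset V$. Each $V_s$ is invariant. Indeed, if $T\subset V_s$ and $s'<s$, then (2) gives $u\cdot p\le0$ for all $u\in P_{s'}$, and these numbers sum to zero.

**Definition 4.** For invariant $V$, let $U_k(V)$ be the compact set of unit vectors $u\in V$ such that $u\cdot p\le h_T(u)$ for all $T\subset V$ with $|T|\le k$ and all $p\in S(T)$. Put $U(V)=U_\infty(V)=\bigcap_kU_k(V)$. An *obstruction of order* $k$, where $2\le k<\infty$, is a nonzero invariant subspace $V$ with $0\notin co(U_k(V))$. The set $U_k(V)$ may be empty.

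**Lemma 5.** *A scheme with no simplex flag has an obstruction.*

*Proof.* Start with $V_1=\mathbb R^d$. Suppose $V_s\ne\{0\}$ is invariant and $0\in co(U(V_s))$. A minimal subset of $U(V_s)$ with $0$ in its convex hull becomes a circuit $P_s$ after positive rescaling. Let $E_s$ be its span. As above, $V_{s+1}=V_s\cap E_s^\perp$ is invariant.

If there is no flag, this process stops at some $V\ne\{0\}$ with $0\notin co(U(V))$. Choose $e\in V$ with $u\cdot e<0$ on $U(V)$. The compact sets $U_k(V)\cap\{u:u\cdot e\ge0\}$ decrease to the empty set, so one of them is empty. ∎

## 3 Consensus in a Shrunk Hull

We first characterize the usable hulls and then compare them by inclusion.

### 3.1 Characterization

Call a hull $H$ *safe* if, for every $\delta<1$, all trajectories of $\delta\circ H$ on all graphs reach consensus.

**Theorem 6.** *Under Assumption H, the following are equivalent.*

1. *$H$ is safe.*
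2. *$H$ has a simplex flag.*
3. *For every $\delta<1$ and every rooted network, all trajectories of $\delta\circ H$ converge exponentially to a common point.*

*If $H$ has an obstruction of order $k$, there is a graph with at most $2d+k+1$ agents on which, for every $\delta$ close enough to $1$, some trajectory has exponentially growing diameter.*

*Proof.* See Appendix C. ∎

### 3.2 Maximal Hulls

We write $H\subset H'$ if $H(T)\subset H'(T)$ for all $T$. Call $H$ *confined* if there is a constant $M$ such that
$$\|x_i[t]-x_i[0]\|\le M\operatorname{diam}X[0]$$
for all trajectories of $\delta\circ H$, all $\delta<1$ and all graphs.

**Theorem 7.** *Among hulls satisfying Assumption H:*

*(a) The maximal safe hulls are exactly the simplex hulls.*

*(b) $H$ is confined if and only if $H\subset H_P$ for some positive basis $P$. Confined hulls are safe, and the maximal confined hulls are exactly the hulls $H_P$.*

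*(c) A confined hull with $H(-T)=-H(T)$ is contained in the cube hull of some linear coordinate system.*

*Proof.* See Appendix C. ∎

**Example 8.** In the plane, let $cb(T)=[a_1,b_1]\times[a_2,b_2]$. For every $c>0$, the larger hull
$$[a_1,b_1]\times[\,a_2-c(b_1-a_1),\ b_2+c(b_1-a_1)\,]$$
is safe, with $P_1=\{\pm e_1\}$ and $P_2=\{\pm e_2\}$. In contrast, take the smallest triangle containing $T$ with three prescribed outer normals. Every strict enlargement of this hull permits exponential divergence.

## 4 Transformations That Mix Coordinates

A map $\tau$ is *triangular* in a coordinate system if its $l$-th component depends only on the first $l$ coordinates, for every $l$. Composing $\varphi$ with an orthogonal map on the left does not change the update, so triangularity can be required only up to such a map.

**Theorem 9.** *Under Assumption T, the following are equivalent.*

1. *For every $\delta<1$, all trajectories of $S^\Phi_\delta$ on all graphs reach consensus.*
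2. *There is one orthonormal coordinate system in which every $\varphi\in\Phi$ equals $A_\varphi\tau_\varphi$, with $A_\varphi$ orthogonal and $\tau_\varphi$ triangular.*

*In that case convergence is exponential on every rooted network.*

*Proof.* See Appendix D. ∎

**Example 10.** Suppose planar agents may use the shrunk cube hull of either of two orthonormal frames that have no axis in common. For a unit vector $u=(u_1,u_2)$ in one frame, take $T=\{0,(u_2,-u_1)\}$. Then $h_T(u)=0$ and $h_{cb(T)}(u)=|u_1u_2|$, which is positive in at least one frame. Hence $U_2(\mathbb R^2)=\emptyset$. By Lemma 18 below, seven agents on a fixed graph can diverge exponentially for $\delta$ near $1$, however small the angle between the frames.

## 5 Consensus Rules Without Choices

The divergent trajectories above use the freedom to select convex combinations. A deterministic rule has no such freedom, and need not ever output a convex combination. Switching the network turns out to be a substitute for it.

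For $\delta\in(0,1)$, define the damped rule
$$g^\delta_k(x_1,\dots,x_k)=(1-\delta)\frac{x_1+\dots+x_k}{k}+\delta\,g_k(x_1,\dots,x_k).$$

**Theorem 11.** *Let $g$ satisfy Assumption R.*

*(a) If $g$ reaches consensus from every initial ensemble on every rooted network, then $S^g$ has a simplex flag.*

*(b) $S^g$ has a simplex flag if and only if every $g^\delta$, $\delta\in(0,1)$, has this consensus property.*

*Proof.* See Appendix E. ∎

Some damping is needed in (b), as the rule that never moves shows.

**Corollary 12.** *A rule as in Theorem 11(a) that commutes with orthogonal maps always outputs a point of the convex hull of its inputs. The only safe hull that commutes with orthogonal maps is the convex hull.*

*Proof.* The set $U(\mathbb R^d)$ is nonempty and invariant under orthogonal maps, so it is the whole sphere. ∎

## 6 Application: NEXT with Agent-Dependent Surrogates

The consensus step is all that remains of an optimization algorithm when the gradients vanish. Descent can impose a further restriction.

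Consider NEXT [5] on $\mathbb R^d$, where agent $i$ linearizes its objective $f_i$ and adds a quadratic term with Hessian $Q_i\succ0$. With a doubly stochastic matrix $W$ and $y_i[0]=\nabla f_i(x_i[0])$, the hull version of [7] reads
$$z_i[t]=x_i[t]-\alpha[t]\,nQ_i^{-1}y_i[t],\qquad x_i[t+1]\in\delta\circ H(\{z_j[t]:j\in Nb_t(i)\}),$$
$$y_i[t+1]=\sum_jW_{ij}y_j[t]+\nabla f_i(x_i[t+1])-\nabla f_i(x_i[t]).$$

**Proposition 13.** *Suppose $\delta\circ H(T)\not\subset co(T)$ for some $T$. On the complete graph with $n=|T|$, let every $f_i(x)=\sqrt{1+\|x\|^2}$. There are matrices $Q_i\succ0$ such that, for any positive step sizes with $\sum_t\alpha[t]=\infty$, some trajectory tends to infinity.*

*Proof.* By separation and translation, we may assume $T=\{v_1,\dots,v_n\}$, $u\cdot v_i<0$ and $\varepsilon u\in\delta\circ H(T)$, for a unit vector $u$ and some $\varepsilon>0$. The matrix
$$Q_i=I-\frac{v_iv_i^\top}{\|v_i\|^2}+\frac{uu^\top}{|u\cdot v_i|}$$
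is positive definite and satisfies $Q_iv_i=-u$.

Start all agents at $\rho u$ with $\rho>0$. Then $y_i=cu$ with $c=\rho/\sqrt{1+\rho^2}$, and $z_i=\rho u+\alpha[t]nc\,v_i$. Every agent may therefore move to $(\rho+\alpha[t]nc\varepsilon)u$. The trackers again equal the common gradient, and the step repeats with a larger $c$. ∎

Every hull other than $co$ meets the hypothesis for $\delta$ near $1$. The planar cube hull meets it for every $\delta>0$, with $T=\{(1,-1),(-1,1)\}$. For large $\rho$, that example stays inside the positive orthant. The convergence claim for the cube hull in [7] therefore needs an additional hypothesis on the surrogates.

## 7 Conclusion and Future Directions

We showed that equivariant consensus on arbitrary networks is governed by finitely many linear maximum principles. This determines the safe hulls, the maximal hulls and the admissible families of transformations.

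Our equivalences concern all $\delta<1$ together. For an unsafe hull on a given graph, the critical value of $\delta$ remains to be found. The proofs also depend on dilation equivariance, so schemes with an intrinsic length scale are not covered.

## References

[1] D. Angeli and P.-A. Bliman, "Stability of leaderless discrete-time multi-agent systems," *Math. Control Signals Systems* 18 (2006). See also arXiv:math/0411338, Examples 2–4.

[2] Z. Berber Aab, D. Melnyk and S. Schmid, "New contraction bounds for multidimensional asymptotic consensus in dynamic networks," arXiv:2610.11805.

[3] B. Charron-Bost, M. Függer and T. Nowak, "Multidimensional asymptotic consensus in dynamic networks," arXiv:1611.02496.

[4] C. Davis, "Theory of positive linear dependence," *Amer. J. Math.* 76 (1954).

[5] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.* 2 (2016).

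[6] M. Herlihy, D. Kozlov and S. Rajsbaum, *Distributed Computing Through Combinatorial Topology*, Morgan Kaufmann, 2013.

[7] H. Kao and V. Subramanian, "Nonlinear consensus for distributed optimization," arXiv:2303.06792.

[8] J. Lorenz and D. A. Lorenz, "On conditions for convergence to consensus," *IEEE Trans. Automat. Control* 55 (2010).

[9] Z. Meng, G. Shi and K. H. Johansson, "Multiagent systems with compasses," *SIAM J. Control Optim.* 53 (2015).

[10] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Automat. Control* 50 (2005).

# Appendices

## A The Convergence Lemma

**Lemma 14.** *Let $\hat S$ assign nonempty sets to tuples of at most $n$ points. Suppose it is equivariant, has closed graph, and is bounded on bounded sets. Suppose that, for $P_s$ and $V_s$ as in Definition 3 and some $\gamma\in(0,1)$,*
$$u\cdot p\le h_T(u)-\gamma\,w_T(u)\qquad(u\in P_s,\ T\subset V_s,\ p\in\hat S(T)).\tag{3}$$
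*Then for each $B$ there are $M$ and $\theta<1$ such that $\operatorname{diam}X[t]\le M\theta^t\operatorname{diam}X[0]$ on all rooted networks with $n$ agents and window $B$. The agents converge exponentially to a common point.*

*Proof.* By equivariance and boundedness, each step of an agent has length at most a constant times $\operatorname{diam}X[t]$. It therefore suffices to prove the diameter bound. We prove it for trajectories in the invariant subspace $V_s$, by downward induction from $V_{\ell+1}=\{0\}$.

Since $P_s$ sums to zero, for any agent $r$ we have
$$\sigma(X):=\sum_{u\in P_s}h_X(u)=\sum_{u\in P_s}\big(h_X(u)-u\cdot x_r\big).$$
This quantity is nonnegative and at most a constant times $\operatorname{diam}X$. It vanishes exactly when $X$ lies in a translate of $V_{s+1}$.

Fix $u\in P_s$ and put $a=h_{X[0]}(u)$. By (3), $h_{X[t]}(u)$ does not increase, and
$$a-u\cdot x_i[t+1]\ge\gamma\,(a-u\cdot x_j[t])\qquad(j\in Nb_t(i)).$$
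Following the paths from the root $r$ gives $h_{X[B]}(u)\le a-\gamma^B(a-u\cdot x_r[0])$. Summing over $u$ yields $\sigma(X[B])\le(1-\gamma^B)\sigma(X[0])$. Hence $\sigma$ decays exponentially.

By the induction hypothesis, there is $N$ such that $\operatorname{diam}X[N]\le\frac14\operatorname{diam}X[0]$ whenever $\sigma(X[0])=0$. There is then $\eta>0$ such that $\operatorname{diam}X[N]\le\frac12\operatorname{diam}X[0]$ whenever $\sigma(X[0])\le\eta\operatorname{diam}X[0]$. Otherwise, normalize counterexamples by $x_1[0]=0$ and $\operatorname{diam}X[0]=1$, and take a convergent subsequence with the same first $N$ graphs. By closedness, its limit contradicts the choice of $N$.

We always have $\operatorname{diam}X[N]\le K\operatorname{diam}X[0]$ for some constant $K$. Therefore
$$\operatorname{diam}X[t+N]\le\tfrac12\operatorname{diam}X[t]+(K/\eta)\,\sigma(X[t]),$$
which completes the induction. ∎

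## B The Escape Lemmas

Let $S$ be a scheme with $co(T)\subset S(T)$. We work in a nonzero invariant subspace, identified in this appendix with $\mathbb R^d$. Fix $2\le k\le\infty$ and write $U=U_k(\mathbb R^d)$. A *body* is a compact convex set with nonempty interior, and $C\vee p$ denotes $co(C\cup\{p\})$.

For a body $C$, define
$$R_0(C)=\bigcup\{S(T):T\subset C,\ |T|\le k\}.$$
For $m\ge1$, let $R_m(C)$ be the set of endpoints of finite chains with
$$p_0\in C,\qquad p_{j+1}\in R_{m-1}(C\vee p_j).$$
These points can be produced from $C$ with $m$ memory cells. Each $R_m$ is equivariant and monotone under inclusion, and $C\subset R_{m-1}(C)\subset R_m(C)$. Moreover,
$$p\in R_m(C)\quad\Longrightarrow\quad C\vee p\subset R_{m-1}(C\vee p)\subset R_m(C).\tag{4}$$

**Lemma 15.** *If $q\in\operatorname{int}R_m(C\vee p)$, then some fixed neighborhood of $q$ lies in $R_m(C\vee p')$ for all $p'$ near $p$.*

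*Proof.* Take $c\in\operatorname{int}C$ and $\psi(x)=\eta c+(1-\eta)x$. For small $\eta>0$, the open set $\psi(\operatorname{int}R_m(C\vee p))$ contains $q$. We have $\psi(C)\subset C$, and for $p'$ near $p$,
$$\psi(p)=(1-\eta)p'+\eta\Big(c+\tfrac{1-\eta}{\eta}(p-p')\Big)\in C\vee p'.$$
Thus $\psi(C\vee p)\subset C\vee p'$. Equivariance and monotonicity finish the proof. ∎

**Lemma 16.** *Let $x\in C$. If the normal cone $N=\{u:u\cdot x=h_C(u)\}$ misses $U$ and has dimension at most $m+1$, then $x\in\operatorname{int}R_m(C)$.*

*Proof.* Translate so that $x=0$. If $N=\{0\}$, then $0\in\operatorname{int}C$. For the remaining cases we use induction on $m$.

For $m=0$, the cone $N$ is the ray through a unit vector $u\notin U$. There are $T$ with $|T|\le k$ and $p\in S(T)$ with $u\cdot p>h_T(u)$. Translate them so that $p=0$. Then $T$ lies in $\{y:u\cdot y<0\}$, which is the interior of the tangent cone of $C$ at $0$. Hence $aT\subset\operatorname{int}C$ for some small $a>0$. For all small $b$, we get $aT+b\subset C$ and $b\in S(aT+b)\subset R_0(C)$.

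For $m\ge1$, we may assume $\dim N=m+1\ge2$. Then $\Omega=\mathbb R^d\setminus N^\perp$ is connected. Define
$$A=\{v\in\Omega:av\in R_m(C)\text{ for some }a\in(0,1]\}.$$
We show that membership in $A$ is locally constant on $\Omega$.

For $v\in\Omega$, the normal cone of $C\vee v$ at $v/2$ is $N\cap v^\perp$, which has dimension at most $m$. By induction, $v/2\in\operatorname{int}R_{m-1}(C\vee v)$. Lemma 15 gives a neighborhood $O\subset\Omega$ of $v$ such that
$$v''/2\in R_{m-1}(C\vee v')\qquad\text{for all }v',v''\in O.$$
Suppose $av'\in R_m(C)$ for some $v'\in O$ and $a\in(0,1]$. Since $0\in C$, we have $a(C\vee v')\subset C\vee av'$. Equivariance and (4) give $av''/2\in R_m(C)$ for every $v''\in O$. Thus $O$ either lies in $A$ or misses it.

Any $c\in\operatorname{int}C$ belongs to $A$, so $A=\Omega$. In particular, $-ac\in R_m(C)$ for some $a>0$. The origin is interior to $C\vee(-ac)$, which lies in $R_m(C)$ by (4). ∎

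**Lemma 17.** *$R_d(C)$ contains every $p$ such that $u\cdot p<h_C(u)$ for all $u\in U$.*

*Proof.* These points form a convex set $D$ containing $\operatorname{int}C$. For $p\in D$, the normal cone of $C\vee p$ at $p$ is $\{u:u\cdot p\ge h_C(u)\}$, which misses $U$. By Lemmas 16 and 15, $p$ has a neighborhood $O$ with $O\subset R_{d-1}(C\vee p')$ for all $p'\in O$. By (4), membership in $R_d(C)$ is locally constant on $D$. It holds on $\operatorname{int}C$, hence on all of $D$. ∎

Suppose now that $0\notin co(U)$. The open cone $\{v:u\cdot v<0\text{ for all }u\in U\}$ is nonempty, so it contains a basis $v_1,\dots,v_d$. The simplex $\Delta=co\{0,v_1,\dots,v_d\}$ has $h_\Delta=0$ on $U$. Lemma 17 gives
$$av_l\in R_d(\Delta)\qquad(a>0,\ 1\le l\le d).\tag{5}$$

**Realization on a graph.** For finite $k$, let $G_{d,k}$ consist of a clique of $d+1$ *anchors*, $d$ *registers* and $k-1$ *probes*, together with one *gate* adjacent only to the probes. It has $2d+k+1$ vertices. Since $co(T)\subset S(T)$, any agent can stay in place, copy a neighbor, or take a convex combination of the values it sees.

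Suppose some anchors and registers are held fixed, and their convex hull contains $C$. We claim that any $p\in R_m(C)$ can be brought to a probe using $m$ other registers.

For $m=0$, write $p\in S(\{q_1,\dots,q_k\})$ with $q_j\in C$, allowing repetitions. Four steps suffice:

1. A probe moves to $q_1$.
2. The gate copies it, while the probes move to $q_2,\dots,q_k$.
3. The gate moves to $p$.
4. A probe copies the gate.

For $m\ge1$, hold the current point $p_j$ of the chain in one register. Produce $p_{j+1}$ using the other $m-1$ registers, and then overwrite $p_j$. This proves the claim.

**Lemma 18.** *Let $S_\delta$, $\delta\in(0,1]$, be schemes with $co(T)\cup S_\delta(T)\subset S_1(T)$. Assume the following approximation property: if tuples $T_j\to T$, $\delta_j\to1$ and $p\in S_1(T)$, then there are $p_j\in S_{\delta_j}(T_j)$ with $p_j\to p$.*

*If $S_1$ has an obstruction $V$ of order $k$, then for all $\delta$ near $1$, some trajectory of $S_\delta$ on $G_{\dim V,k}$ has exponentially growing diameter.*

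*Proof.* Work in $V$, which is invariant under every $S_\delta$, and take $\Delta$ from (5). Let $\mathcal X$ be the compact set of ensembles whose entries have norm at most $\rho$ and whose anchors have convex hull containing $\Delta$.

Under $S_1$, every ensemble in $\mathcal X$ can be steered as follows in a fixed number $N$ of steps. Move the anchors to $0,v_1,\dots,v_d$. Use (5) to replace each $v_l$ in turn by $3v_l$. The anchors' hull contains $\Delta$ throughout. Finally move all other agents to $0$. Call the resulting ensemble $X^*$.

Choose $b\in\operatorname{int}\Delta$. Then $b+2\Delta\subset\operatorname{int}(3\Delta)$. For large $\rho$, it follows that $X^*$ is interior to $b+2\mathcal X$, where $b$ is added to every entry.

For $\delta$ near $1$, every ensemble in $\mathcal X$ can be steered by $S_\delta$ into $b+2\mathcal X$ in $N$ steps. Otherwise there would be counterexamples $X_j\to X\in\mathcal X$ with $\delta_j\to1$. Applying the approximation property $N$ times to the trajectory from $X$ steers $X_j$ to ensembles tending to $X^*$, a contradiction.

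By equivariance this cycle can be repeated, giving $\operatorname{diam}X[jN]\ge2^j\operatorname{diam}\Delta$. ∎

## C Proofs of Theorems 6 and 7

**Proof of Theorem 6.** Clearly 3 implies 1. By Assumption H, Lemma 18 applies to $S_\delta=\delta\circ H$. This proves the last assertion and, with Lemma 5, shows that 1 implies 2.

Assume 2. Put $\gamma=(1-\delta)/(d+1)$ and
$$\hat S(T)=\{p\in H(T):u\cdot p\le h_{H(T)}(u)-\gamma w_T(u)\text{ for all }u\}.$$
By (1), this set contains $\delta\circ H(T)$. By (H2), $\hat S$ has closed graph and is bounded on bounded sets. It satisfies (3) by (2), so Lemma 14 gives 3. ∎

**Proof of Theorem 7.** Write $U_H$ for the set $U(\mathbb R^d)$ of the hull $H$, and $\hat P$ for $P$ with its vectors normalized. Then $H\subset H_P$ is equivalent to $\hat P\subset U_H$. We also have
$$U_{H_P}=\hat P.\tag{6}$$
Indeed, take $T=\hat P$. A unit vector $u\notin\hat P$ belongs to $H_P(T)$, whereas $h_T(u)<1=u\cdot u$.

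(a) A simplex hull $H_P$ has a flag with $\ell=1$, so it is safe. If $H\supset H_P$ is safe, then $U_H$ contains a normalized circuit, and $U_H\subset\hat P$ by (6). Proper subsets of $P$ are independent, so $U_H=\hat P$ and $H=H_P$.

Conversely, let $H$ be safe and take a flag. If $\ell=1$, then $H$ is contained in a simplex hull. If $\ell\ge2$, let $\pi$ be the orthogonal projection onto $E_\ell^\perp$ and let $D$ be the unit ball of $E_\ell$. The hull $H(T)+\operatorname{diam}(\pi T)\,D$ is strictly larger and has the same flag. So only simplex hulls can be maximal.

(b) Suppose $H\subset H_P$. Every trajectory stays in $H_P(X[0])$, whose diameter is at most a constant depending on $P$ times $\operatorname{diam}X[0]$. Thus $H$ is confined. For any nonzero invariant $V$, the projections of $P$ positively span $V$, and the nonzero ones lie in $U(V)$ after normalization. So there is no obstruction, and $H$ is safe by Lemma 5 and Theorem 6.

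Suppose instead that $U_H$ contains no positive basis. Then it does not positively span $\mathbb R^d$, so some $e\ne0$ has $u\cdot e\le0$ on $U_H$. Fix a $d$-simplex $C$ and $c\in\operatorname{int}C$. Lemma 17 with $k=\infty$ gives $c+ae\in R_d(C)$ for every $a>0$.

Producing one such point involves finitely many sets $T$, so it can be done on some $G_{d,k}$. Start with the anchors at the vertices of $C$ and all other agents in $C$. By (H2), this finite trajectory is approximated by trajectories of $\delta\circ H$ as $\delta\to1$. Since $a$ is arbitrary, $H$ is not confined.

Finally, $H_P\subset H_{P'}$ forces $\hat P'\subset\hat P$ by (6), and minimality gives equality. This identifies the maximal confined hulls.

(c) Here $U_H=-U_H$ spans $\mathbb R^d$, so it contains a basis together with its negative. ∎

## D Proof of Theorem 9

**Necessity.** By (T3), the schemes $S^\Phi_\delta$ are equivariant and commute with $x\mapsto-x$. They satisfy the hypotheses of Lemma 18; for the approximation property, keep $\varphi$ and the convex weights fixed. Hence condition 1 rules out obstructions for $S^\Phi_1$.

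Since $U(V)=-U(V)$, the construction in Lemma 5 can use circuits $\{\pm u_s\}$ at every stage. We obtain an orthonormal basis for which every $V_s=\operatorname{span}(u_s,\dots,u_d)$ is invariant.

Let $\varphi\in\Phi$ and let $F$ be a translate of $V_s$. Invariance says that $\varphi(F)$ is convex. It is also closed and homeomorphic to $V_s$. By invariance of domain it has no relative boundary, so it is an affine subspace of dimension $\dim V_s$.

Two translates of $V_s$ are at finite Hausdorff distance. So are their images, which are therefore parallel. Thus $\varphi$ maps translates of $V_s$ to translates of one subspace $V_s'$, and these subspaces are nested. Choose an orthogonal $A_\varphi$ with $A_\varphi V_s=V_s'$ for all $s$. Then $A_\varphi^{-1}\varphi$ is triangular.

**Sufficiency.** We may replace each $\varphi$ by $\tau=\tau_\varphi$. This map sends each translate of $V_s$ into a translate of $V_s$. The image is closed and, by invariance of domain, relatively open, so it is the whole translate. Hence $\tau^{-1}$ is triangular too. On $V_s$, the $s$-th component of $\tau$ is a function $\beta$ of the $s$-th coordinate alone. It is a bijection of $\mathbb R$, and $\beta$ and $\beta^{-1}$ have Lipschitz constants $L_+$ and $L_-$.

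By (1), for each $x\in C$ we can write $m_C=(x+dy)/(d+1)$ with $y\in C$. Apply this to $C=co(\tau(T))$ and average over $x\in\tau(T)$. With $n$ agents, every permitted output then has the form
$$p=\tau^{-1}\Big(\sum_j\lambda_j\tau(x_j)\Big),\qquad\sum_j\lambda_j=1,\qquad\lambda_j\ge\omega:=\frac{1-\delta}{(d+1)n}.\tag{7}$$

Suppose $T\subset V_s$, and let $a$ and $b$ be its smallest and largest $s$-th coordinates. Then $p\in V_s$, and $\beta(p_s)$ lies between $\beta(a)$ and $\beta(b)$, at distance at least $\omega|\beta(b)-\beta(a)|$ from each. This gives (3) for $P_s=\{\pm u_s\}$ with $\gamma=\omega/(L_+L_-)$.

Let the graph of $\hat S$ be the closure of the union of the graphs of the maps (7). It is equivariant by (T3). These maps are uniformly Lipschitz and fix consensus values, so $\hat S$ is bounded on bounded sets and (3) passes to the closure. Lemma 14 applies. ∎

## E Proof of Theorem 11

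For (a), suppose that $g$ has the consensus property and that $S^g$ has an obstruction. By Lemma 5, it suffices to derive a contradiction. We work inside the obstruction, identified with $\mathbb R^d$.

Let $\langle Z\rangle$ be the smallest closed set that contains $Z$ and is closed under all $g_k$. By continuity, it is the closure of the set of values of finite expressions in the $g_k$ with arguments in $Z$. Also, $\langle aZ+b\rangle=a\langle Z\rangle+b$ for $a>0$.

**Step 1: if $C$ is convex, so is $\langle C\rangle$.** Let $\lambda\in(0,1)$. For $c\in C$,
$$\lambda c+(1-\lambda)\langle C\rangle=\langle\lambda c+(1-\lambda)C\rangle\subset\langle C\rangle.$$
Thus $\lambda C+(1-\lambda)q\subset\langle C\rangle$ for each $q\in\langle C\rangle$. Applying $\langle\cdot\rangle$ again gives $\lambda\langle C\rangle+(1-\lambda)q\subset\langle C\rangle$, as claimed.

Induction on $m$ now shows that $R_m(C')\subset\langle C\rangle$ for every body $C'\subset\langle C\rangle$, where $R_m$ is formed from $S^g$. By (5), $\langle\Delta\rangle$ contains the cone $\bigcup_{a>0}a\Delta$. Put $Q=[-1,1]^d$ and scale $\Delta$ to lie in $\frac12Q$. For some $b$ we obtain
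$$b+2Q\subset\langle\tfrac12Q\rangle.\tag{8}$$

**Step 2: two points generate a path.** We use the subdivision of an edge by two-agent executions that is familiar from distributed computing [6]. The three rooted graphs on two agents send $(x,y)$ to
$$(x,\,g_2(y,x)),\qquad(g_2(x,y),\,g_2(y,x)),\qquad(g_2(x,y),\,y).$$
Every sequence of these graphs is rooted. The set of such sequences and the unit sphere are compact. Hence, by continuity and equivariance, every execution halves $\|x-y\|$ at some time below a fixed bound. Iterating gives $M$ and $\theta<1$ such that, in every execution,
$$\|x[t]-y[t]\|\le M\theta^t\|x-y\|.\tag{9}$$

Start with the segment from $x$ to $y$, parametrized by $[0,1]$. Repeatedly replace each edge $(p,q)$ by the three edges through $p,\ g_2(q,p),\ g_2(p,q),\ q$, each on a third of its parameter interval. After $t$ replacements, each edge joins the two outputs of a $t$-step execution. By (9), successive polygons differ uniformly by at most $4M\theta^t\|x-y\|$.

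Their limit $J(x,y,\lambda)$ is jointly continuous. It takes values in $\langle\{x,y\}\rangle$, since the polygon vertices persist and are dense in it. For a constant $M'$,
$$J(x,y,0)=x,\qquad J(x,y,1)=y,\qquad\|J(x,y,\lambda)-x\|\le M'\|x-y\|.$$

**Step 3: a perturbed grid generates a cube.** Let $Z=Q\cap N^{-1}\mathbb Z^d$. Let $\mathcal X$ be the compact set of ensembles $X=(x_z)_{z\in Z}$ with $\|x_z-z\|_\infty\le1/N$.

On each grid cell, interpolate the corner values $x_z$ using $J$, first along coordinate $1$, then along coordinate $2$, and so on. The endpoint identities make the interpolants agree on common faces. We get a continuous map $F:Q\to\langle X\rangle$ with $\|F(q)-q\|_\infty\le M''/N$, where $M''$ is independent of $N$ and $X$.

Fix $N\ge\max(2,2M'')$. For $p\in\frac12Q$, the map $q\mapsto p+q-F(q)$ sends $Q$ into itself. Brouwer's theorem gives $p\in F(Q)$. With (8), this shows
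$$b+2Z\subset\langle X\rangle\qquad\text{for every }X\in\mathcal X.$$

So for each $X\in\mathcal X$ there is a family of finite expressions, one for each $z$, whose value at $X$ is interior to $b+2\mathcal X$. The same family works on a compact neighborhood of $X$ in $\mathcal X$. Finitely many such neighborhoods cover $\mathcal X$.

**Step 4: a divergent network.** Use one main agent for each $z\in Z$, and fix one of them, $r$. Add enough auxiliary agents to hold, in the required order, the arguments of every operation in any of the finitely many families.

An agent that hears only itself keeps its value. Hence one round can evaluate any $g_k$ on prepared arguments. By (9), an agent that hears only itself and one stationary agent for $t_1$ rounds copies that agent, with relative error at most $M\theta^{t_1}$.

Let $\mathcal X^+$ be the set of ensembles with main agents in $\mathcal X$ and auxiliary agents in $3Q$. A *cycle* has three phases:

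1. The auxiliary agents evaluate a family suited to the current main ensemble.
2. The main agents copy the results.
3. All auxiliary agents copy $r$.

With exact copies, the outcomes lie in a compact subset of the interior of $b+2\mathcal X^+$. Only finitely many continuous operations are involved. So, for one sufficiently large $t_1$, the actual outcomes lie in $b+2\mathcal X^+$.

By equivariance we can repeat cycles indefinitely, and the diameter tends to infinity. The cycles have bounded length. In any two consecutive cycles, $r$ reaches all auxiliary agents, and through them all main agents. The resulting network is therefore rooted. This contradiction proves (a).

For (b), if $S^g$ has a flag, then $g^\delta$ satisfies (3) with $\gamma=(1-\delta)/n$, and Lemma 14 applies.

If $S^g$ has no flag, take an obstruction $V$ and $e\in V$ with $u\cdot e<0$ on $U(V)$. The subspace $V$ is invariant for every $g^\delta$. For $\delta'<\delta$, the rule $g^{\delta'}$ is a convex combination of $g^\delta$ and the arithmetic mean. Hence the compact sets $U(V)$ of the damped rules decrease, as $\delta\uparrow1$, to that of $g$. For $\delta$ near $1$ they lie in $\{u:u\cdot e<0\}$. By the last step of Lemma 5, $V$ is then an obstruction for $S^{g^\delta}$. Steps 1–4 show that $g^\delta$ cannot have the consensus property. ∎
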